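# A SHORT CONVERGENCE PROOF FOR THE MARKOV CHAIN APPROXIMATION OF A PORTFOLIO SELECTION PROBLEM WITH SINGULAR CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Budhiraja and Ross introduced a Markov chain approximation for optimal consumption and investment with one stock and proportional transaction costs. They proved that its value function converges to the true one when the mesh tends to zero and the bounds on the state and on the consumption rate then tend to infinity. We give a short, self-contained proof of this theorem. As in their work, the utility function is only required to be continuous, nonnegative, and zero at zero. Their assumption that the value function is finite and continuous is not needed. Both halves of the convergence follow from one smoothing argument, in which a small random portfolio is added to the initial position. The proof uses no time rescaling, tightness, relaxed controls, convergence of exit times, or viscosity solutions.

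**Key words.** singular control, Markov chain approximation, transaction costs, state constraints, supersolutions

**AMS subject classifications.** 93E20, 65C40, 91G10

## 1. Introduction.

In a singular control problem the controller may displace the state instantaneously. The dynamic programming equation then has gradient constraints and can rarely be solved explicitly. A standard way to compute the value function is the Markov chain approximation method of Kushner and Dupuis [13], which replaces the controlled diffusion by a controlled chain on a grid. Convergence is usually proved by taking weak limits of the controlled chains. This is delicate for singular controls, which need not be tight in the Skorohod topology.

We consider the consumption and investment problem studied by Davis and Norman [8] and Shreve and Soner [15]. An investor holds an amount $x$ in a bank account with interest rate $r>0$, and an amount $y$ in a stock with mean return $b>r$ and volatility $\sigma>0$. Purchases and sales of stock carry proportional fees $\lambda>0$ and $\mu\in(0,1)$. The solvent positions form the cone
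$$\mathbb S=\{(x,y)\in\mathbb R^2:\ x+(1+\lambda)y\ge0,\ \ x+(1-\mu)y\ge0\}.$$
The investor maximizes the expected utility of consumption, discounted at rate $\beta>0$. Throughout, the utility $f:[0,\infty)\to[0,\infty)$ is continuous and $f(0)=0$. It need not be concave or monotone.

Budhiraja and Ross [6] bound the consumption rate by $p$, reflect the state at a level $\ell$, and approximate the resulting problem by a Markov decision problem (MDP) with mesh $h$. Their main result [6, Theorem 5.12] says that the value of the MDP tends to the original value function $V$ as $h\to0$, $\ell\to\infty$, and $p\to\infty$, in this order, provided that $V$ is finite and continuous. For the upper bound they estimate the number of trades, stretch time as in Kushner and Martins [14], identify weak limits as relaxed controls, and analyze the limiting exit times. For the lower bound they simplify a nearly optimal control in several stages and transfer it to the chain.

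Time stretching remains in use; see, for example, [1]. Cohen [7] showed that the weak $M_1$ topology can replace it in existence proofs for optimal singular controls. Bayraktar, Dolinskyi, and Dolinsky [4] use the Meyer–Zheng topology to prove convergence for concave utility of terminal wealth under transaction costs. These methods still require one to extract and identify limits of controls. The analytic method of Barles and Souganidis [3] requires instead a viscosity characterization of the value function and a comparison principle. Here these would concern a degenerate equation with gradient constraints and mixed boundary conditions. Tourin and Zariphopoulou [16] study the model by viscosity methods, under concavity, smoothness, and growth conditions on the utility.

In this paper we prove the theorem of [6] by a more elementary route, with no assumption on $V$ (Theorem 5.3). For fixed $\ell$ and $p$, let $H$ be the infimum of all smooth supersolutions of the dynamic programming equation. There are three steps.

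1. By Itô's formula and Taylor's formula, $H$ dominates both the truncated value function and the upper limit of the MDP values.
2. Call a function *excessive* if it cannot be improved by making one trade, or by consuming at a constant rate for a short time. By smoothing, every excessive function dominates $H$.
3. The lower semicontinuous envelope of the truncated value function is excessive, and so is the lower limit of the MDP values.

All these functions therefore equal $H$. General controls appear only in the first step, and no limit of controls is taken.

The plan has well-known antecedents. Fleming and Vermes [10] represent value functions as envelopes of smooth solutions of the Bellman inequality. Smoothing such solutions in order to compare a scheme with its limit, in both directions, is the method of Krylov [11, 12]; see also Barles and Jakobsen [2]. The lower limit in step 3 is the one used in [3], and semicontinuous envelopes are used to avoid measurable selection by Bouchard and Touzi [5].

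What is specific to our proof is the smoothing in step 2, which needs no perturbed control problem and no continuity estimate for the scheme. Since the dynamics are linear, a portfolio added to the initial position evolves on its own. We spread the logarithm of its stock component over a long interval, so that price movements barely change its law. Kernels that are nearly invariant under a linear flow play a similar role in Alberti's lemma on transport equations; see [9]. Because it relies on linearity, our argument is less general than the weak convergence method. It gives no rate of convergence.

Section 2 formulates the control problem and treats its truncation. Section 3 describes the MDP. Section 4 carries out steps 1 and 2, and section 5 contains step 3 and the main theorem.

We write $E^o$ for the interior of a set $E$, and $z=(x,y)$, $z'=(x',y')$ for points of $\mathbb R^2$. "Smooth" means $C^\infty$, and "l.s.c." means lower semicontinuous.

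## 2. The consumption and portfolio selection problem.

Purchases and sales move the state in the directions $v_1=(-(1+\lambda),1)$ and $v_2=(1-\mu,-1)$. We will often use the relations
$$\mathbb S=\{-a_1v_1-a_2v_2:\ a_1,a_2\ge0\},\qquad [0,\infty)^2\setminus\{0\}\subset\mathbb S^o. \tag{1}$$
Thus one can trade from $z$ to $z'$ exactly when $z-z'\in\mathbb S$. In particular, lowering either coordinate is a trade.

A *system* is a filtered probability space, satisfying the usual conditions, with a Brownian motion $W$. A *control* on it is a triple $U=(C,M,N)$. The process $C\ge0$ is progressively measurable, with $\mathbb E\int_0^tC(s)\,ds<\infty$ for all $t$. The processes $M,N$ are adapted, nonnegative, nondecreasing, and right-continuous, with $M(0-)=N(0-)=0$. The state $Z=(X,Y)$ solves
$$dZ=(rX-C,\ bY)\,dt+(0,\ \sigma Y)\,dW+v_1\,dM+v_2\,dN,\qquad Z(0-)=z\in\mathbb S. \tag{2}$$
With $\tau=\inf\{t\ge0:Z(t)\notin\mathbb S^o\}$, the value function is
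$$V(z)=\sup\ \mathbb E\int_0^\tau e^{-\beta t}f(C(t))\,dt\ \in[0,\infty], \tag{3}$$
where the supremum is over all systems and controls.

**Truncation of the state and control spaces.** Let $\ell,p\in(0,\infty)$. The set $\mathbb S_\ell=\mathbb S\cap(-\infty,\ell]^2$ is compact and convex. The *reflected* state process is obtained by subtracting $dR$ from the right side of (2). Here $R=(R_1,R_2)$, and the nondecreasing process $R_i$ keeps the $i$th coordinate at most $\ell$ and increases only when that coordinate equals $\ell$. Reflection in each coordinate is given by the Lipschitz map $\phi\mapsto\phi-\sup_{s\le\cdot}(\phi(s)-\ell)^+$. Hence the reflected equation has a pathwise unique solution, which agrees with the solution of (2) until the latter leaves $(-\infty,\ell]^2$.

For $z\in\mathbb S_\ell$, define $V_{\ell,p}(z)$ by (3), using the reflected process and only controls with $C\le p$.

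**PROPOSITION 2.1.** *For each $z\in\mathbb S$, the value $V_{\ell,p}(z)$ is nondecreasing in $\ell$ and in $p$, and $\lim_{p\to\infty}\lim_{\ell\to\infty}V_{\ell,p}(z)=V(z)$.*

*Proof.* By (1), $-R=v_1M'+v_2N'$, where $M',N'$ are nonnegative linear combinations of $R_1,R_2$. The reflected process therefore solves (2) for the control $(C,M+M',N+N')$. Under this control no reflection occurs at any level $\ell'\ge\ell$. So $V_{\ell,p}\le V_{\ell',p'}\le V$ whenever $\ell\le\ell'$ and $p\le p'$.

Conversely, fix a control $(C,M,N)$, and let $\tau$ be its exit time for (2). Replacing $C$ by $C\wedge p$ does not lower $X$ and does not change $Y$, so it does not shorten the exit time. Paths are locally bounded, so on each bounded time interval the reflected path equals the unreflected one for all large $\ell$. By Fatou's lemma,
$$\lim_{\ell\to\infty}V_{\ell,p}(z)\ge\mathbb E\int_0^\tau e^{-\beta t}f(C(t)\wedge p)\,dt.$$
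As in [6], let $p\to\infty$ and apply Fatou's lemma again. Then take the supremum over controls. ∎

## 3. The approximating Markov decision problem.

We now fix $\ell$ and $p$, and write $D=\mathbb S_\ell$ and $f_*=\max_{[0,p]}f$. The following is the MDP of [6]. Let $h>0$ be such that $\ell/h$ is an integer, and put
$$D^h=D\cap h\mathbb Z^2,\qquad D^{h+}=\mathbb S_{\ell+h}\cap h\mathbb Z^2,$$
$$\partial^h=\{z\in D^{h+}:\ x+(1+\lambda)y\le(1+\lambda)h\ \text{ or }\ x+(1-\mu)y\le h\}.$$
A compact subset of $\mathbb S^o$ does not meet $\partial^h$ when $h$ is small. The chain lives on $D^{h+}$ and is stopped on $\partial^h$. From a state $z\notin\partial^h$ it takes a step, of some duration $\Delta$, to a state $z'\in D^{h+}$. If $z\in D^h$, the controller chooses a diffusion step, a purchase, or a sale. Otherwise a reflection step is compulsory.

**Diffusion steps.** The controller selects a consumption rate $c\in[0,p]$. The law of $z'$ and the duration $\Delta=\Delta^h(z,c)$ are locally consistent: for some $\rho>0$, uniformly in $z$ and $c$,
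$$\begin{gathered}\mathbb E(z'-z)=(rx-c,\ by)\Delta+O(h^\rho\Delta),\\ \operatorname{Cov}(z')=\operatorname{diag}(0,\sigma^2y^2)\Delta+O(h^\rho\Delta),\qquad |z'-z|=O(h).\end{gathered} \tag{4}$$
Moreover,
$$\inf_{z,c}\Delta^h(z,c)>0\ \text{ for each }h,\qquad \Delta_*^h:=\sup_{z,c}\Delta^h(z,c)\to0\ \text{ as }h\to0. \tag{5}$$
Any transition law with these properties may be used, including the upwind law in [6, (15)].

**Singular control steps.** A purchase moves the state by $(-h,h)$ with probability $1/(1+\lambda)$, and by $(-h,0)$ otherwise. A sale moves it by $(h,-h)$ with probability $1-\mu$, and by $(0,-h)$ otherwise. The mean displacements are $hv_1/(1+\lambda)$ and $hv_2$. For these steps $\Delta=c=0$.

**Reflection steps.** Here $z'=\Pi z:=(x\wedge\ell,\ y\wedge\ell)$ and $\Delta=c=0$.

**The value function.** A policy chooses each step on the basis of the past. Let $Z_n$ be the state after $n$ steps, $t_n$ the total duration of those steps, and $C_n$ the consumption rate in the next step. With $\eta=\inf\{n:Z_n\in\partial^h\}$, set
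$$V^h(z)=\sup\ \mathbb E\sum_{n<\eta}f(C_n)\int_{t_n}^{t_{n+1}}e^{-\beta s}\,ds,$$
where the supremum is over policies started at $Z_0=z$. Both $V^h$ and $V_{\ell,p}$ take values in $[0,f_*/\beta]$.

We record two elementary facts. First, any permitted step can be followed by a nearly optimal policy, so
$$V^h(z)\ge f(c)\int_0^\Delta e^{-\beta s}\,ds+e^{-\beta\Delta}\,\mathbb EV^h(z'). \tag{6}$$
Second, let
$$\mathcal L^c=(rx-c)\partial_x+by\,\partial_y+\tfrac12\sigma^2y^2\partial_{yy}.$$
If $g$ is smooth on $[0,t]\times\mathbb R^2$, then for diffusion steps with $s+\Delta\le t$,
$$\mathbb Eg(s+\Delta,z')-g(s,z)=\Delta\big[(\partial_s+\mathcal L^c)g(s,z)+o(1)\big] \tag{7}$$
as $h\to0$, uniformly in $s,z,c$. Indeed, (4) gives $\mathbb E|z'-z|^2=O(\Delta)$, and Taylor's formula then leaves an error of order $(h^\rho+h+\Delta)\Delta$.

## 4. Supersolutions and smoothing.

**DEFINITION 4.1.** *Let $\mathcal H$ be the class of functions $w$, smooth in a neighborhood of $D$, that satisfy on $D$*
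$$w\ge0,\qquad v_i\cdot\nabla w\le0\quad(i=1,2),\qquad \beta w-\mathcal L^cw\ge f(c)\quad(0\le c\le p). \tag{8}$$
*For $z\in D$, put $H(z)=\inf_{w\in\mathcal H}w(z)$.*

The class contains the constant $f_*/\beta$. After multiplication by a cutoff function, each of its members may be taken to be smooth on $\mathbb R^2$.

**PROPOSITION 4.2.** *Let $z\in D$. Then $V_{\ell,p}(z)\le H(z)$. If $z_h\in D^h$ and $z_h\to z$ along a sequence $h\to0$, then $\limsup V^h(z_h)\le H(z)$.*

*Proof.* Fix $w\in\mathcal H$, and let $Z$ be the reflected process under a control with $C\le p$. Before time $\tau$ it lies in the convex set $D$. By (1) and (8), trading and reflection do not increase $w$ there, whether they act continuously or by jumps. Itô's formula on $[0,t\wedge\tau)$ gives
$$0\le e^{-\beta(t\wedge\tau)}w\big(Z((t\wedge\tau)-)\big)\le w(z)-\int_0^{t\wedge\tau}e^{-\beta s}f(C)\,ds+\int_0^{t\wedge\tau}e^{-\beta s}\sigma Yw_y(Z)\,dW.$$
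The last integrand is bounded. Taking expectations and letting $t\to\infty$ yields $V_{\ell,p}(z)\le w(z)$.

For the chain we make the inequalities strict. Choose $a$ so large that $g=x+y+a$ satisfies $g\ge1$ and $\beta g-\mathcal L^cg\ge1$ on $D$ for all $c\in[0,p]$. Note that $v_1\cdot\nabla g=-\lambda$ and $v_2\cdot\nabla g=-\mu$. Fix $\epsilon>0$ and let $\tilde w=w+\epsilon g$. For small $h$, continuity gives $\tilde w>0$ and $v_i\cdot\nabla\tilde w<0$ on $\mathbb S_{\ell+h}$.

For small $h$, every permitted step, from any state $z\notin\partial^h$, then satisfies
$$\tilde w(z)\ge f(c)\Delta+e^{-\beta\Delta}\,\mathbb E\tilde w(z').$$
For a diffusion step this follows from (7) applied to $e^{-\beta s}\tilde w$, because $\beta\tilde w-\mathcal L^c\tilde w\ge f(c)+\epsilon$. For a trade, the expected change in $\tilde w$ is at most $-\epsilon h\min\{\lambda/(1+\lambda),\mu\}+O(h^2)$. For a reflection, it holds because $\tilde w_x,\tilde w_y>0$ by (1).

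Under any policy, the accumulated reward plus $e^{-\beta t_n}\tilde w(Z_n)$, stopped at $\eta$, is therefore a supermartingale. Since $\tilde w>0$, we get $V^h\le\tilde w$ for small $h$. Let $h\to0$, then $\epsilon\to0$, and take the infimum over $w$. ∎

On the solvency boundary we use powers of the liquidation value, a classical source of upper bounds in this model (cf. [15]).

**LEMMA 4.3.** *$H=0$ on $D\cap\partial\mathbb S$.*

*Proof.* Let $z_0\in D\cap\partial\mathbb S$, and choose $a\in\{1+\lambda,1-\mu\}$ with $x_0+ay_0=0$. For $\delta\in(0,1]$ let $g=x+ay+\delta$. On $D$ we have $g\ge\delta$ and $v_i\cdot\nabla g\le0$. For $0<q\le1/2$, with $\pi=ay/g$,
$$\mathcal L^cg^q\le qg^q\big[r+(b-r)\pi-\tfrac14\sigma^2\pi^2\big]-qcg^{q-1}.$$
The bracket is at most $r+(b-r)^2/\sigma^2$. Fix $q$ so small that $q$ times this number is at most $\beta$. Since $g$ is bounded above on $D$, we obtain $\beta g^q-\mathcal L^cg^q\ge\kappa_1c$, with $\kappa_1>0$ independent of $\delta$.

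Let $\epsilon>0$. As $f$ is continuous and $f(0)=0$, there is $K>0$ with $f(c)\le\beta\epsilon+K\kappa_1c$ on $[0,p]$. Then $\epsilon+Kg^q\in\mathcal H$, so $H(z_0)\le\epsilon+K\delta^q$. Let $\delta\to0$ and then $\epsilon\to0$. ∎

**Excessive functions.** With constant consumption $c$ and no trading, the solution of (2) is
$$\zeta^c_z(t)=\Big(e^{rt}x-c\int_0^te^{rs}ds,\ \ e^{G(t)}y\Big),\qquad G(t)=(b-\tfrac12\sigma^2)t+\sigma W(t). \tag{9}$$
Let $d(z)$ be the distance from $z$ to $\partial D$. For a function $u$ on $D$, let $u^o$ equal $u$ on $D^o$ and zero elsewhere in $\mathbb R^2$. If $u$ is nonnegative and l.s.c., so is $u^o$.

**DEFINITION 4.4.** *A bounded l.s.c. function $u:D\to[0,\infty)$ is excessive if the following hold.*

(a) *$u(z')\le u(z)$ whenever $z\in D$, $z'\in D^o$, and $z-z'\in\mathbb S^o$.*

(b) *There is a constant $\kappa$ such that, for all $z\in D^o$, $c\in[0,p]$, and $t\in(0,1]$,*
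$$e^{\beta t}u(z)\ge tf(c)+\mathbb Eu^o(\zeta_z^c(t))-\kappa t^2/d(z)^4. \tag{10}$$

The next proposition is the central step of the paper.

**PROPOSITION 4.5.** *If $u$ is excessive, then $H\le u$ on $D$.*

*Proof.* By Lemma 4.3 it suffices to consider a point $z_0\in D\cap\mathbb S^o$. Fix $\epsilon>0$, and choose $\theta\in(0,1)$ such that $f(\theta c)\ge f(c)-\epsilon$ on $[0,p]$. Let $Q=[\delta,2\delta]\times[0,\delta]$. Since $Q\subset\mathbb S^o$ and $(1-\theta)z_0\in\mathbb S^o$, we can fix $\delta>0$ so small that
$$\theta D+Q\subset D^o,\qquad z_0-(\theta z_0+Q)\subset\mathbb S^o. \tag{11}$$

*Step 1: Adding a random portfolio.* Let $k$ be a smooth probability density with compact support in $(\delta,2\delta)$. Let $n$ be so large that $e^{-n\delta}\le\delta$. If $a$ and $s$ are independent with density $k$, then $\xi=(a,e^{-ns})$ lies in $Q$ and has a smooth, compactly supported density. Define
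$$F(t,z,\gamma)=\iint u^o\big(x+e^{rt}a,\ y+e^{\gamma-ns}\big)\,k(a)k(s)\,da\,ds.$$
This is the integral of the bounded function $u^o$ against a translate and dilate of the density of $\xi$. So $F$ is smooth. Each of its derivatives grows at most exponentially in $|\gamma|$, uniformly in $z\in\mathbb R^2$ and $t\in[0,1]$.

Let $z\in\theta D$. By (9),
$$\zeta^c_{z+\xi}(t)=\zeta^c_z(t)+(e^{rt}a,\ e^{G(t)-ns}).$$
Apply (10) at $z+\xi$ and average over $\xi$. As $d$ is bounded away from zero on the compact set $\theta D+Q$, we get
$$e^{\beta t}F(0,z,0)\ge tf(c)+\mathbb EF\big(t,\zeta_z^c(t),G(t)\big)-O(t^2).$$
Subtract $F(0,z,0)$, divide by $t$, and let $t\to0$. By Itô's formula, at the point $(0,z,0)$,
$$\beta F-\mathcal L^cF\ge f(c)+F_t+\Big[(b-\tfrac12\sigma^2)F_\gamma+\tfrac12\sigma^2F_{\gamma\gamma}+\sigma^2yF_{y\gamma}\Big]. \tag{12}$$
Here $F_t\ge0$, because $u$ is nondecreasing in $x$ on $D^o$ by (a).

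*Step 2: The bracket in* (12) *is $O(1/n)$.* Put $\bar u(x,y)=\int u^o(x+a,y)k(a)\,da$. This function is bounded. It is Lipschitz in $x$ with constant $\Lambda=(\sup u)\int|k'|$, which does not depend on $n$.

Monotonicity transfers the Lipschitz bound to $y$. For $e\ne0$, the vectors $((2+\lambda)|e|,\pm e)$ lie in $\mathbb S^o$. By (a) and (11), for all sufficiently small $|e|$ and all $(x,y)\in\theta D+(\{0\}\times[0,\delta])$,
$$\bar u(x-(2+\lambda)|e|,\ y)\le\bar u(x,\ y+e)\le\bar u(x+(2+\lambda)|e|,\ y).$$
Consequently, at these points,
$$|\bar u(x,y+e)-\bar u(x,y)|\le(2+\lambda)\Lambda|e|. \tag{13}$$

A shift of the variable $s$ gives
$$F(0,z,\gamma)=\int\bar u(x,y+e^{-ns})\,k(s+\gamma/n)\,ds.$$
Hence, at $(0,z,0)$,
$$F_\gamma=\frac1n\int\bar u(x,y+e^{-ns})k'(s)\,ds,\qquad F_{\gamma\gamma}=\frac1{n^2}\int\bar u(x,y+e^{-ns})k''(s)\,ds.$$
Both are $O(1/n)$. By (13) and the first formula, $F_{y\gamma}=O(1/n)$ as well, uniformly on $\theta D$. Fix $n$ so large that the bracket in (12) is at least $-\epsilon$ on $\theta D$.

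*Step 3: Rescaling.* Let $w(z)=F(0,\theta z,0)+2\epsilon/\beta$. For $z\in D$, the chain rule and (12) give
$$(\beta w-\mathcal L^cw)(z)=(\beta F-\mathcal L^{\theta c}F)(0,\theta z,0)+2\epsilon\ge f(\theta c)+\epsilon\ge f(c).$$
By (a) and (11), the derivative of $w$ in each direction of $\mathbb S^o$ is nonnegative on $D$. By continuity the same holds in the directions $-v_1$ and $-v_2$. Since $w\ge0$, we have $w\in\mathcal H$.

Finally, (a) and (11) give $u(\theta z_0+\xi)\le u(z_0)$ for all $\xi\in Q$. Thus $H(z_0)\le w(z_0)\le u(z_0)+2\epsilon/\beta$, and $\epsilon$ was arbitrary. ∎

## 5. The convergence theorem.

Let $V_*$ be the largest l.s.c. function on $D$ that does not exceed $V_{\ell,p}$. For $z\in D$, let
$$\underline V(z)=\lim_{\delta\downarrow0}\ \inf\{V^h(z'):\ h<\delta,\ z'\in D^h,\ |z'-z|<\delta\}.$$
Both functions are l.s.c. with values in $[0,f_*/\beta]$. We show that they are excessive.

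**A short-time estimate.** Fix $z\in D^o$, $c\in[0,p]$, and $t\in(0,1]$. Let $B$ be the open ball with center $z$ and radius $d(z)/2$. Put
$$g_0(s,z')=|z'-z|^2+\kappa_0(t-s),\qquad g=g_0^2.$$
For a large enough constant $\kappa_0$, independent of $z,c,t$, we have on $[0,t]\times D$
$$(\partial_s+\mathcal L^c)g\le2g_0\big(\mathcal L^c|z'-z|^2+2\sigma^2y'^2-\kappa_0\big)\le0, \tag{14}$$
where $\mathcal L^c$ acts on $z'$. Also $g(0,z)=\kappa_0^2t^2$, and $g\ge d(z)^4/16$ when $z'\notin B$. Itô's formula up to the exit time from $B$ therefore gives
$$\mathbb P\big(\zeta_z^c\text{ leaves }B\text{ during }[0,t]\big)\le\alpha:=16\kappa_0^2t^2/d(z)^4. \tag{15}$$
We use this notation in the next two proofs, and set $K_*=f_*+f_*/\beta$.

**LEMMA 5.1.** *$V_*$ is excessive.*

*Proof.* (a) If $z,z'\in D$ and $z-z'\in\mathbb S$, an initial trade shows that $V_{\ell,p}(z')\le V_{\ell,p}(z)$. If $z-z'\in\mathbb S^o$, the same holds with $z$ replaced by any nearby point of $D$. Hence $V_*(z')\le V_{\ell,p}(z')\le V_*(z)$.

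(b) Let $[\,\cdot\,]_m$ round both coordinates down to multiples of $1/m$. For large $m$ it maps $B$ onto a finite set $\{z_1,\dots,z_J\}\subset D^o$. For each $j$, choose a system with Brownian motion $W_j$ and a control $U_j$ on it that is $1/m$-optimal for $V_{\ell,p}(z_j)$. Form the product of these systems with one more, whose Brownian motion drives the state until time $t$.

Until time $t$, consume at rate $c$ and do not trade. Let $A$ be the event that $\zeta_z^c$ stays in $B$ during $[0,t]$. On $A$ there is no reflection or exit in this period. If $A$ occurs and $[\zeta_z^c(t)]_m=z_j$, trade to $z_j$ at time $t$, as (1) permits. Then continue with $U_j$ and the increments of $W_j$, both delayed by $t$. Off $A$, continue with $U_1$ and $W_1$.

The index used is known at time $t$ and is independent of the $J$ systems. So the concatenated noise is a Brownian motion for the product filtration in which these $J$ filtrations are delayed by $t$. We have thus defined a control on a system, and it shows that
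$$e^{\beta t}V_{\ell,p}(z)\ge\mathbb E\Big[1_A\big(tf(c)+V_*([\zeta_z^c(t)]_m)\big)\Big]-1/m.$$
Let $m\to\infty$. Fatou's lemma and (15) give
$$e^{\beta t}V_{\ell,p}(z)\ge tf(c)+\mathbb EV_*^o(\zeta_z^c(t))-K_*\alpha.$$
The right side is l.s.c. in $z\in D^o$, again by Fatou's lemma. We may therefore replace $V_{\ell,p}$ by $V_*$ on the left, which is (10). ∎

**LEMMA 5.2.** *$\underline V$ is excessive.*

*Proof.* Given $z\in D$, work along a sequence $h\to0$ with points $z_h\in D^h$ such that $z_h\to z$ and $V^h(z_h)\to\underline V(z)$.

(a) Let $z'\in D^o$ with $z-z'\in\mathbb S^o$. By (1), $z'=z+av$, where $a>0$ and $v=qv_1/(1+\lambda)+(1-q)v_2$ for some $q\in[0,1]$. Consider a step that is a purchase with probability $q$ and a sale otherwise. Its displacement is $h\chi$, where $\chi$ is bounded, has mean $v$, and has a law that does not depend on $h$.

Take independent copies $\chi_1,\chi_2,\dots$ of $\chi$. For $j\le m=\lfloor a/h\rfloor$, put
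$$S_j=z_h+h(\chi_1+\dots+\chi_j),\qquad Z_0=z_h,\qquad Z_j=\Pi(Z_{j-1}+h\chi_j).$$
By the strong law of large numbers, $\max_{j\le m}|S_j-(z+jhv)|\to0$ almost surely. In each coordinate, $Z_j=S_j-\max_{i\le j}(S_i-\ell)^+$. Since the segment $[z,z']$ lies in $D$, the same convergence holds with $Z_j$ in place of $S_j$. In particular, $Z_m\to z'$.

Let $A_h$ be the event that none of the points $Z_j$ and $Z_{j-1}+h\chi_j$ lies in $\partial^h$. The segment is a compact subset of $\mathbb S^o$, so $1_{A_h}\to1$ almost surely. Average (6) over the two trades, apply it again at each reflection, and iterate. Since $V^h\ge0$, this gives
$$V^h(z_h)\ge\mathbb E[1_{A_h}V^h(Z_m)].$$
Fatou's lemma yields $\underline V(z)\ge\underline V(z')$.

(b) Now let $z\in D^o$. Let $\phi$ be smooth and compactly supported, with $0\le\phi\le\underline V^o$. By compactness of $D$ and the definition of $\underline V$, we have $\phi\le V^h+o(1)$ uniformly on $D^h$. Put
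$$\psi(s,z')=\mathbb E\phi\big(\zeta_{z'}^c(t-s)\big),\qquad 0\le s\le t.$$
This function is smooth. Indeed, by (9) we may differentiate in $z'$ under the expectation, and by Itô's formula each derivative in $s$ replaces $\phi$ by $-\mathcal L^c\phi$. By the Markov property, $\psi$ solves the backward equation $(\partial_s+\mathcal L^c)\psi=0$, with $\psi(t,\cdot)=\phi$.

Start the chain at $z_h$, and take diffusion steps with rate $c$ until
$$\nu=\min\{n:\ Z_n\notin B\ \text{ or }\ t_n>t-\Delta_*^h\}.$$
These steps are permitted when $h$ is small. By (5), $\nu$ is bounded and $t_\nu\le t$. Summing (7) up to $\nu$, and using (14), we obtain
$$\mathbb E\psi(t_\nu,Z_\nu)=\psi(0,z)+o(1),\qquad \mathbb Eg(t_\nu,Z_\nu)\le g(0,z)+o(1).$$
By the second relation, the event $A=\{Z_\nu\in B\}$ satisfies $\mathbb P(A^c)\le\alpha+o(1)$. On $A$ we have $t-t_\nu<\Delta_*^h$, and so, uniformly,
$$\psi(t_\nu,Z_\nu)=\phi(Z_\nu)+o(1)\le V^h(Z_\nu)+o(1).$$
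Iterating (6) up to $\nu$ now gives
$$\begin{aligned}e^{\beta t}V^h(z_h)&\ge\mathbb E\big[t_\nu f(c)+V^h(Z_\nu)\big]\\&\ge\mathbb E\big[1_A\big(tf(c)+\psi(t_\nu,Z_\nu)\big)\big]-o(1)\\&\ge tf(c)+\mathbb E\phi(\zeta_z^c(t))-K_*\alpha-o(1).\end{aligned}$$
Let $h\to0$. The nonnegative l.s.c. function $\underline V^o$ is a pointwise limit of functions $\phi$ as above, and $K_*\alpha$ does not depend on $\phi$. Fatou's lemma gives (10). ∎

**Convergence of the value functions.** We now write $V^h_{\ell,p}$ for $V^h$. Part (ii) below is [6, Theorem 5.12], without the hypothesis that $V$ is finite and continuous.

**THEOREM 5.3.** *Let $f:[0,\infty)\to[0,\infty)$ be continuous with $f(0)=0$. For each $\ell$ and $p$, let the diffusion steps satisfy* (4) *and* (5).

(i) *For fixed $\ell$ and $p$, the function $V_{\ell,p}$ is continuous on $\mathbb S_\ell$, and*
$$\lim_{h\to0}\ \max_{\mathbb S_\ell\cap h\mathbb Z^2}\big|V^h_{\ell,p}-V_{\ell,p}\big|=0.$$

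(ii) *Let $z\in\mathbb S$. For each sufficiently large $\ell$, let $z_h\in\mathbb S_\ell\cap h\mathbb Z^2$ tend to $z$ as $h\to0$. Then, in $[0,\infty]$,*
$$\lim_{p\to\infty}\lim_{\ell\to\infty}\lim_{h\to0}V^h_{\ell,p}(z_h)=\lim_{p\to\infty}\lim_{\ell\to\infty}V_{\ell,p}(z)=V(z).$$

*Proof.* Propositions 4.2 and 4.5 and Lemma 5.1 give
$$V_{\ell,p}\le H\le V_*\le V_{\ell,p}.$$
So the three functions coincide. As an infimum of continuous functions, $H$ is upper semicontinuous, while $V_*$ is l.s.c. Hence $V_{\ell,p}$ is continuous.

Let $z_h\in D^h$ tend to $z\in D$ along any sequence $h\to0$. The same two propositions and Lemma 5.2 give
$$H(z)\le\underline V(z)\le\liminf V^h_{\ell,p}(z_h)\le\limsup V^h_{\ell,p}(z_h)\le H(z).$$
Thus $V^h_{\ell,p}(z_h)\to V_{\ell,p}(z)$. Since $D$ is compact and $V_{\ell,p}$ is continuous, (i) follows. Part (ii) follows from (i) and Proposition 2.1. ∎
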